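# A Short Proof of the Sample Complexity Bounds for (Natural) Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Wang and Liang (2020) bounded the sample complexity of mini-batch actor-critic (AC) and natural actor-critic (NAC) under Markovian sampling. This paper derives both results from a single ascent inequality. The inequality measures the actor's error in the norm defined by the matrix that the algorithm inverts, and it holds on every sample path. As a result, the NAC update is never compared with the exact natural gradient. The proof needs no concentration bound for the Fisher matrix, no estimate of the regularization bias, no Kullback–Leibler (KL) potential, and no perturbation theorem for Markov chains. It is self-contained, covers the original stepsizes, and gives sample complexities at least as good as the original ones. The printed statements need three corrections, and we show by example that each is necessary.

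## 1 Introduction

In reinforcement learning, an agent seeks a policy with a large expected reward in a Markov decision process (MDP). Actor-critic methods (Konda and Tsitsiklis, 2000) split this task between a critic, which estimates the value of the current policy, and an actor, which uses the estimate to take a gradient step. Natural actor-critic methods (Kakade, 2002; Peters and Schaal, 2008) precondition that step with the Fisher information matrix.

Xu, Wang and Liang (2020), abbreviated XWL below, analyzed both methods with a nonlinear policy class, a linear critic and Markovian mini-batches. Up to approximation errors, their Theorem 2 gives $\mathcal O((1-\gamma)^{-2}\epsilon^{-2}\log(1/\epsilon))$ samples for AC to reach an $\epsilon$-stationary point. Their Theorem 3 gives $\mathcal O((1-\gamma)^{-4}\epsilon^{-3}\log(1/\epsilon))$ samples for NAC to reach an $\epsilon$-optimal policy.

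Two parts of their argument are long. The first is the analysis of NAC. The Fisher estimate and the gradient estimate come from the same batch, so they are dependent. XWL replace the empirical matrix by its population version, remove the regularization, and then telescope two potentials.

- We keep the empirical matrix. Completing a square gives an ascent inequality that is unaffected by the dependence, and **one calculation covers AC and NAC**. Global optimality then follows from a known gradient domination inequality, whose short proof we include.

The second is the smoothness of the objective. XWL obtain it from a perturbation theorem of Mitrophanov (2005), through Lipschitz bounds for the visitation measure and the $Q$-function.

- We apply the **performance difference identity twice**. This gives the gradient formula and the quadratic remainder together.

**Table 1: Ingredients of the two proofs**

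| Step | XWL | This paper |
|---|---|---|
| Markovian noise | covariance sums for critic and actor | the same sum, once |
| Smoothness | perturbation theorem, two Lipschitz lemmas | one identity, used twice |
| Stationarity | separate proofs for AC and NAC | one proof |
| Fisher estimate | concentration, perturbation of the inverse | not needed |
| Regularization bias | spectral lemma | not needed |
| Global optimality | KL potential and stationarity | gradient domination and stationarity |

### 1.1 Related Work

**AC and NAC.** Chen et al. (2022) extended the results of XWL to decentralized algorithms. The usual global analysis of natural gradient methods uses the KL potential of Agarwal et al. (2021) and bounds the error in the estimated natural gradient (Liu et al., 2020; Ganesh et al., 2025). Single-loop algorithms (Chen and Zhao, 2023; Hamza and Chen, 2026) pose a different problem, since their critic tracks a moving policy.

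**Gradient domination.** Inequality (13) below is essentially Lemma 4.7 of Ding et al. (2022). Such inequalities were applied to policy gradient by Yuan et al. (2022) and Fatkhullin et al. (2023), and to AC by Gaur et al. (2024). The closest use is by Feng et al. (2024), who treat a natural gradient method and also control the error of its direction-finding subproblem. Naskar et al. (2026) showed that these inequalities become vacuous when imposed at every parameter with one error constant. Our error constant involves the distribution mismatch only along the iterates.

**Borrowed tools.** The performance difference identity is due to Kakade and Langford (2002). It is used for second-order bounds by Schulman et al. (2015) and Brukhim et al. (2022). Lemma 1 is the standard covariance calculation, which XWL also use. The telescoping argument follows Ghadimi and Lan (2013). Inequality (12) is the projection bound from misspecified linear regression (e.g., Zanette et al., 2020). Our contribution is to combine these tools so that the accuracy of the natural gradient estimate plays no role.

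## 2 Problem Formulation and Preliminaries

### 2.1 Markov Decision Process

Consider an MDP with general state and action spaces, kernel $\mathsf P$, initial law $\xi$, discount $\gamma\in(0,1)$ and reward $|r(s,a,s')|\le r_{\max}$. Write $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$ for the discounted value, action-value and advantage functions.

We regard the visitation measure $\nu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t,s_{t+1})$ as a law on transitions $x=(s,a,s')$. The objective is
$$J(\pi)=\mathbb E_{\nu_\pi}[r]=(1-\gamma)\mathbb E_\xi[V_\pi],$$
and $\pi^*$ is an optimal policy. Shifting the time index shows that, for bounded $f$,
$$\mathbb E_{\nu_\pi}[f(s)]=(1-\gamma)\mathbb E_\xi[f]+\gamma\,\mathbb E_{\nu_\pi}[f(s')].\tag{1}$$
Taking $f=V_{\pi'}$ gives the performance difference identity, valid for any bounded reward:
$$J(\pi)-J(\pi')=\mathbb E_{\nu_\pi}[r+\gamma V_{\pi'}(s')-V_{\pi'}(s)]=\mathbb E_{\nu_\pi}[A_{\pi'}].\tag{2}$$

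The policies $\pi_w$, $w\in\mathbb R^d$, have scores $\psi_w=\nabla_w\log\pi_w(a|s)$ and Fisher matrices $F(w)=\mathbb E_{\nu_w}[\psi_w\psi_w^\top]$. We abbreviate $\pi_w$ to $w$ in arguments and subscripts.

### 2.2 Actor-Critic and Natural Actor-Critic Algorithms

Given features $\phi$, let $\delta_\theta(x)=r(x)+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta$. Transitions $x_i=(s_i,a_i,s_i')$ are drawn with $a_i\sim\pi_w(\cdot|s_i)$ and $s_i'\sim\mathsf P(\cdot|s_i,a_i)$, along one of two chains.

- The *critic chain* sets $s_{i+1}=s_i'$. Its stationary law on transitions is $\chi_w$.
- The *actor chain* sets $s_{i+1}=s_i'$ with probability $\gamma$, and otherwise draws $s_{i+1}\sim\xi$. By (1), its stationary law is $\nu_w$.

Each batch starts where the previous one ended, and $\hat{\mathbb E}$ denotes the average over the current batch. Iteration $t$ runs the policy $\pi_{w_t}$ in two phases.

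**Critic's update.** From a fixed $\theta^{(0)}$, take $T_c$ temporal difference (TD) steps, each using $M$ transitions of the critic chain:
$$\theta^{(k+1)}=\theta^{(k)}+\beta\,\hat{\mathbb E}[\delta_{\theta^{(k)}}\phi(s)].\tag{3}$$
Then set $\theta_t=\theta^{(T_c)}$.

**Actor's update.** Using $B$ transitions of the actor chain, form $v_t=\hat{\mathbb E}[\delta_{\theta_t}\psi_{w_t}]$ and $\hat F_t=\hat{\mathbb E}[\psi_{w_t}\psi_{w_t}^\top]$. Then set
$$w_{t+1}=w_t+\alpha H_t^{-1}v_t,\qquad H_t=\begin{cases}I&\text{for AC},\\ \hat F_t+\lambda I&\text{for NAC}.\end{cases}\tag{4}$$

The output is $w_{\hat T}$, with $\hat T$ uniform on $\{0,\dots,T-1\}$ as in the proofs of XWL. For the range $\{1,\dots,T\}$, shift all sums by one.

### 2.3 Technical Assumptions

The following conditions of XWL are in force throughout. As in their proofs, the bounds on the score and the features are scaled to one. We use the convention $\|p-q\|_{TV}=\sup_E|p(E)-q(E)|$.

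**Assumption 1.** For all $w,w',s,a$,
$$\|\psi_w\|\le1,\qquad \|\psi_w-\psi_{w'}\|\le L_\psi\|w-w'\|,\qquad \|\pi_w(\cdot|s)-\pi_{w'}(\cdot|s)\|_{TV}\le C_\pi\|w-w'\|.$$

**Assumption 2.** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that, for both chains, every $w$ and every initial state, the law of $s_i$ is within $\kappa\rho^i$ of stationarity in total variation.

**Conditions on the critic.** We have $\|\phi\|\le1$. The matrix $\mathbf A_w=\mathbb E_{\chi_w}[\phi(s)(\gamma\phi(s')-\phi(s))^\top]$ satisfies $z^\top\mathbf A_wz\le-\lambda_A\|z\|^2$ with $\lambda_A>0$. The solution $\theta_w^*$ of $\mathbb E_{\chi_w}[\delta_\theta\phi(s)]=0$ satisfies $\|\theta_w^*\|\le R_\theta$. As in XWL, the same constants serve all policies.

The approximation errors are
$$\zeta_c=\sup_w\mathbb E_{\nu_w}\big[(V_w(s)-\phi(s)^\top\theta_w^*)^2\big],\qquad \zeta_a=\sup_w\min_p\mathbb E_{\nu_w}\big[(A_w-\psi_w^\top p)^2\big].$$
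We also set
$$\tau=\sum_{i\ge0}\min\{1,\kappa\rho^i\},\qquad K=1+2\tau,\qquad L=\frac{r_{\max}}{1-\gamma}(L_\psi+4KC_\pi),$$
$$G_0=r_{\max}+2R_\theta,\qquad G=G_0+2Kr_{\max}.$$

XWL state their stepsizes in terms of $L_J=\frac{r_{\max}}{1-\gamma}(L_\psi+2(1+\bar\tau)C_\pi)$, where $\bar\tau=\lceil\log_\rho\kappa^{-1}\rceil+(1-\rho)^{-1}$. Since $\tau\le\bar\tau$, we have $L\le4L_J$.

For NAC we take $0<\lambda\le1$, since for larger $\lambda$ the additive $\Theta(\lambda)$ term makes the bound of XWL trivial. For AC we put $\lambda=1$. Both algorithms then satisfy
$$\hat F_t\preceq H_t,\qquad \lambda I\preceq H_t\preceq2I.\tag{5}$$
We use no other property of $H_t$. The notation $\mathcal O(\cdot)$ hides problem constants but shows the explicit dependence on $1-\gamma$ and $\lambda$.

## 3 Main Results

We treat the critic first, then AC and NAC. The proofs are in Appendices A–E.

### 3.1 Convergence Analysis of Critic

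**Theorem 1.** *Let $0<\beta\le\lambda_A/4$ and $M\ge256K/\lambda_A^2$. For every $w$ and every initial state,*
$$\mathbb E\|\theta^{(T_c)}-\theta_w^*\|^2\le2\Big(1-\frac{\beta\lambda_A}4\Big)^{2T_c}\|\theta^{(0)}-\theta_w^*\|^2+\frac{128KG_0^2}{\lambda_A^2M}.$$
*For fixed $\beta$, mean squared error $\epsilon$ therefore costs $MT_c=\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ samples.*

Applied conditionally on the past, this bounds $e_t:=\mathbb E\|\theta_t-\theta_{w_t}^*\|^2$ uniformly in $t$.

### 3.2 Convergence Analysis of AC

**Proposition 1.** *The gradient of $J$ is $\nabla J(w)=\mathbb E_{\nu_w}[A_w\psi_w]$, and for all $w$ and $\Delta$,*
$$|J(w+\Delta)-J(w)-\langle\nabla J(w),\Delta\rangle|\le\tfrac L2\|\Delta\|^2.$$

The gradient formula is the policy gradient theorem of Sutton et al. (2000).

**Theorem 2.** *For both AC and NAC, if $0<\alpha\le\lambda/L$, then*
$$\mathbb E\|\nabla J(w_{\hat T})\|^2\le\mathcal E:=\frac{8r_{\max}}{\alpha T}+\frac{32}T\sum_{t=0}^{T-1}e_t+\frac{24KG^2}{\lambda B}+32\zeta_c.\tag{6}$$
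*In particular, AC with $\alpha=1/(4L_J)$ attains $\mathbb E\|\nabla J(w_{\hat T})\|^2\le\epsilon+32\zeta_c$ with*
$$(B+MT_c)T=\mathcal O\big((1-\gamma)^{-1}\epsilon^{-2}\log(1/\epsilon)\big).$$

**Comparison with the original result for AC.** This gives Theorem 2 of XWL with the same stepsize. For AC, $G$ can be replaced by $G_0$ (Appendix D), which also recovers their explicit Theorem 5 up to numerical factors. The saved factor of $(1-\gamma)^{-1}$ comes only from using $|J|\le r_{\max}$.

### 3.3 Convergence Analysis of NAC

Let $\mu$ be the infimum over $w$ of the nonzero eigenvalues of $F(w)$. Singular Fisher matrices are allowed. This is the constant $\lambda_{\min}$ in Lemma 6 of XWL, and their $\Theta(\lambda)$ term is proportional to $\lambda/\mu^2$. Like theirs, our bound is finite only when $\mu>0$. Define also
$$C_*=\max_{0\le t\le T}\mathbb E\left\|\frac{d\nu_{\pi^*}}{d\nu_{w_t}}\right\|_\infty,$$
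and read the bounds below as infinite if $C_*=\infty$.

**Theorem 3.** *For NAC with $0<\alpha\le\lambda/L$, and for every $c>0$,*
$$J(\pi^*)-\mathbb EJ(w_{\hat T})\le\sqrt{C_*\zeta_a}+\frac{\sqrt{\mathcal E}}\mu\le\sqrt{C_*\zeta_a}+\frac c{\mu^2}+\frac{\mathcal E}{4c}.\tag{7}$$
*The choice $c=\lambda$ gives*
$$J(\pi^*)-\mathbb EJ(w_{\hat T})\le\frac{2r_{\max}}{\lambda\alpha T}+\frac{6KG^2}{\lambda^2B}+\frac8{\lambda T}\sum_{t=0}^{T-1}e_t+\frac{8\zeta_c}\lambda+\frac\lambda{\mu^2}+\sqrt{C_*\zeta_a}.\tag{8}$$
*With $\alpha=\lambda^2/(4L_J(1+\lambda))$, the first three terms can be made to sum to at most $\epsilon$ with*
$$(B+MT_c)T=\mathcal O\big(\lambda^{-5}(1-\gamma)^{-1}\epsilon^{-2}\log(1/\epsilon)\big).$$
*If moreover $\lambda=\sqrt{\zeta_c}$, the gap is then at most $\epsilon+\sqrt{C_*\zeta_a}+(8+\mu^{-2})\sqrt{\zeta_c}$.*

**Comparison with the original result for NAC.** The stepsize is that of XWL. Since $1/B\le1/\sqrt B$ and the $e_t$ are bounded, (8) implies the first bound in their Theorem 3, with the mismatch coefficient corrected as in Section 3.4. The constants hidden in that bound also depend on $\lambda$. The last assertion above is the conclusion of their precise restatement, Theorem 6.

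In their NAC proof, XWL measure the gap in $J/(1-\gamma)$. Replacing $\epsilon$ by $(1-\gamma)\epsilon$ converts our count to that scale, where it is
$$\mathcal O\Big(\lambda^{-5}(1-\gamma)^{-3}\epsilon^{-2}\log\frac1{(1-\gamma)\epsilon}\Big).$$
For fixed $\lambda$, this is within the counts of both their Theorems 3 and 6. At their stepsize, our $T$ scales as $\lambda^{-3}$ against their $\lambda^{-2}$, and our $B$ scales as $\lambda^{-2}$ against their $\lambda^{-4}$. The total dependence on $\lambda$ is therefore smaller as well.

The same two inequalities also control the last iterate, with no additive term in $\lambda$. This covers the case $\zeta_c=0$, in which the choice $\lambda=\sqrt{\zeta_c}$ is unavailable.

**Corollary 1.** *Let $0<\alpha\le\lambda/L$ and $\eta=32(\zeta_c+\max_{t<T}e_t)+24KG^2/(\lambda B)$. Then*
$$J(\pi^*)-\mathbb EJ(w_T)\le\sqrt{C_*\zeta_a}+\frac4{\alpha\mu^2T}+\frac{\sqrt\eta}\mu+\frac{\alpha\eta}4.$$
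*With $\lambda=1$ and the stepsize of Theorem 3, a gap of $\epsilon+\sqrt{C_*\zeta_a}+\mathcal O(\sqrt{\zeta_c}+\zeta_c)$ costs $\mathcal O((1-\gamma)^{-1}\epsilon^{-3}\log(1/\epsilon))$ samples.*

### 3.4 Corrections to the Printed Statements

Our statements depart from the printed ones in three places. Appendix F shows that the printed version is false in each case.

1. **The actor's TD error uses the successor $s_i'$ before any reset.** Algorithm 1 of XWL uses $s_{i+1}$, which biases the gradient even with an exact critic. Chen et al. (2022) also use a successor drawn from $\mathsf P$.

2. **The mismatch coefficient is taken along the iterates.** XWL have $C_0/(1-\gamma)$ in place of $C_*$, where $C_0=\|d\nu_{\pi^*}/d\nu_{w_0}\|_\infty$. Their proof reaches the ratio at $w_t$ and then invokes $\nu_{w_t}\ge(1-\gamma)\nu_{w_0}$, which can fail. Whenever it holds, $C_*\le C_0/(1-\gamma)$ and we recover their term.

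3. **The final critic error is of order $\sqrt{\zeta_c}$.** This is what their Theorem 6 states. The second display of their Theorem 3 has $\zeta_c$, which is impossible with a constant independent of $\zeta_c$. For $\zeta_c>0$, taking $c=\sqrt{\zeta_c}$ in (7) gives the correct order for every $\lambda$.

## 4 Conclusion

The bounds for mini-batch AC and NAC follow from one ascent inequality, which uses only the matrix inequalities (5). The same proof therefore applies to any symmetric preconditioner satisfying (5), however it depends on the current batch.

# Supplementary Materials

## A Supporting Lemma

**Lemma 1.** *Run either chain under a fixed $\pi_w$ from any state. Let $f$ be a vector-valued function of a transition with $\|f\|\le c$, and let $\bar f$ be $f$ minus its stationary mean. Then*
$$\text{(a)}\quad\sum_{i\ge0}\|\mathbb E\bar f(x_i)\|\le2\tau c,\qquad\qquad\text{(b)}\quad\mathbb E\Big\|\frac1n\sum_{i<n}\bar f(x_i)\Big\|^2\le\frac{4Kc^2}n.$$

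*Proof.* Assumption 2 gives $\|\mathbb E\bar f(x_i)\|\le2c\min\{1,\kappa\rho^i\}$, which proves (a).

For (b), condition on the path up to $s_{i+1}$, including $x_i$. Since $\|\bar f\|\le2c$, part (a) gives $\sum_{j>i}|\mathbb E\langle\bar f(x_i),\bar f(x_j)\rangle|\le4\tau c^2$. Expanding the square then gives at most $n(4c^2+8\tau c^2)/n^2$. ∎

In particular, let $U$ be the value function of $\pi_w$ for a reward $f$ with $|f|\le c$. Part (a) for the critic chain gives
$$\Big|U(s)-\frac{\mathbb E_{\chi_w}[f]}{1-\gamma}\Big|=\Big|\sum_{i\ge0}\gamma^i\,\mathbb E[\bar f(x_i)\mid s_0=s]\Big|\le2\tau c.\tag{9}$$

## B Proof of Proposition 1

Put $q=r_{\max}/(1-\gamma)$, so that $|Q_w|\le q$, and define
$$h_\Delta(s)=\int Q_w(s,a)\,(\pi_{w+\Delta}-\pi_w)(da|s).$$
By (2), $J(w+\Delta)-J(w)=\mathbb E_{\nu_{w+\Delta}}[h_\Delta]$.

The bound on the score gives $\pi_{w+\Delta}\le e^{\|\Delta\|}\pi_w$, so we may differentiate under the integral:
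$$\nabla_\Delta h_\Delta(s)=\int Q_w\,\psi_{w+\Delta}\,\pi_{w+\Delta}(da|s).$$
By Assumption 1, this gradient is bounded by $q$ and is $q(L_\psi+2C_\pi)$-Lipschitz in $\Delta$. At $\Delta=0$ its $\nu_w$-mean is $g=\mathbb E_{\nu_w}[A_w\psi_w]$, because the score has mean zero at each state. Since $h_0=0$, we obtain
$$|h_\Delta|\le q\|\Delta\|,\qquad |\mathbb E_{\nu_w}[h_\Delta]-\langle g,\Delta\rangle|\le\tfrac q2(L_\psi+2C_\pi)\|\Delta\|^2.$$

Now apply (2) again, with $h_\Delta$ as the reward. If $U$ is its value function under $\pi_w$, then
$$\mathbb E_{\nu_{w+\Delta}}[h_\Delta]-\mathbb E_{\nu_w}[h_\Delta]=\gamma\,\mathbb E_{s\sim\nu_{w+\Delta}}\int(\mathsf PU)(s,a)\,(\pi_{w+\Delta}-\pi_w)(da|s).$$
By (9), $U$ is within $2\tau q\|\Delta\|$ of a constant, and constants cancel in the integral. The right side is therefore at most $4\tau qC_\pi\|\Delta\|^2$ in absolute value.

The two errors sum to at most $\frac L2\|\Delta\|^2$. This proves the expansion and identifies $g$ as $\nabla J(w)$. ∎

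## C Proof of Theorem 1

Let $z_k=\theta^{(k)}-\theta_w^*$ and $y_k=(\mathbb E\|z_k\|^2)^{1/2}$. Since $\|\mathbf A_w\|\le2$ and $\beta\le\lambda_A/4$,
$$\|I+\beta\mathbf A_w\|^2\le1-2\beta\lambda_A+4\beta^2\le(1-\beta\lambda_A/2)^2.$$

Given the past, the function averaged in (3) has stationary mean $\mathbf A_wz_k$ and norm at most $G_0+2\|z_k\|$. Lemma 1(b), the triangle inequality in $L^2$ and the condition on $M$ give
$$y_{k+1}\le\Big(1-\frac{\beta\lambda_A}2\Big)y_k+2\beta\sqrt{\frac KM}\,(G_0+2y_k)\le\Big(1-\frac{\beta\lambda_A}4\Big)y_k+2\beta G_0\sqrt{\frac KM}.$$
Hence $y_{T_c}\le(1-\beta\lambda_A/4)^{T_c}y_0+8G_0\sqrt{K/M}/\lambda_A$. Squaring completes the proof. ∎

## D Proof of Theorem 2

It suffices to prove the one-step bound
$$\mathbb EJ(w_{t+1})-\mathbb EJ(w_t)\ge\frac\alpha4\Big(\mathbb E\|\nabla J(w_t)\|^2-32(e_t+\zeta_c)-\frac{24KG^2}{\lambda B}\Big).\tag{10}$$
Summing over $t$ and using $|J|\le r_{\max}$ then gives (6). The sample count follows by taking $T=\Theta((1-\gamma)^{-1}\epsilon^{-1})$ and $B=\Theta(\epsilon^{-1})$, and by using Theorem 1 to make $e_t\le\epsilon/96$.

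To prove (10), condition on everything before the actor's batch and drop the index $t$. Write $g=\nabla J(w)$ and $\|y\|_*^2=y^\top H^{-1}y$.

**Step 1: Complete the square.** By (5), $\alpha L\|H^{-1}v\|^2\le\lambda\|H^{-1}v\|^2\le\|v\|_*^2$. Proposition 1 therefore gives, for every realization of the batch,
$$\begin{aligned}J(w+\alpha H^{-1}v)-J(w)&\ge\alpha\,g^\top H^{-1}v-\frac\alpha2\|v\|_*^2\\&=\frac\alpha2\big(\|g\|_*^2-\|v-g\|_*^2\big)\ \ge\ \frac\alpha4\|g\|^2-\frac\alpha2\|v-g\|_*^2.\end{aligned}\tag{11}$$

**Step 2: Split the error.** For a scalar function $f$, put $y=\hat{\mathbb E}[f\psi]$ and $p=H^{-1}y$. Cauchy–Schwarz and $\hat F\preceq H$ give
$$\|y\|_*^2=\hat{\mathbb E}[f\,\psi^\top p]\le(\hat{\mathbb E}f^2)^{1/2}(p^\top\hat Fp)^{1/2}\le(\hat{\mathbb E}f^2)^{1/2}\|y\|_*.$$
Thus
$$\|\hat{\mathbb E}[f\psi]\|_*^2\le\hat{\mathbb E}[f^2].\tag{12}$$

Let $\delta=r+\gamma V_w(s')-V_w(s)$ be the exact TD error, so that $\mathbb E_{\nu_w}[\delta\psi]=g$. Let $D=\delta_{\theta_w^*}-\delta$. We have
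$$v-g=\big(\hat{\mathbb E}[\delta\psi]-g\big)+\hat{\mathbb E}[(\delta_\theta-\delta)\psi],\qquad|\delta_\theta-\delta|\le2\|\theta-\theta_w^*\|+|D|.$$
Using $H\succeq\lambda I$ on the first term and (12) on the second,
$$\|v-g\|_*^2\le\frac2\lambda\|\hat{\mathbb E}[\delta\psi]-g\|^2+16\|\theta-\theta_w^*\|^2+4\hat{\mathbb E}[D^2].$$
The random matrix $H$ no longer appears on the right.

**Step 3: Take expectations.** By (9), $|\delta|\le2r_{\max}+4\tau r_{\max}=2Kr_{\max}$. Hence $|\delta|\le G$ and $|D|\le G$.

Moreover, $D=\gamma u(s')-u(s)$ with $u=\phi^\top\theta_w^*-V_w$. Identity (1) applied to $u^2$ gives $\gamma\mathbb E_{\nu_w}[u(s')^2]\le\mathbb E_{\nu_w}[u(s)^2]\le\zeta_c$. It follows that $\mathbb E_{\nu_w}[D^2]\le4\zeta_c$.

Parts (b) and (a) of Lemma 1 now give, respectively,
$$\mathbb E\|\hat{\mathbb E}[\delta\psi]-g\|^2\le\frac{4KG^2}B,\qquad\mathbb E\,\hat{\mathbb E}[D^2]\le4\zeta_c+\frac{KG^2}B.$$
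Averaging over the past and using $\lambda\le1$, we get
$$\mathbb E\|v-g\|_*^2\le16(e_t+\zeta_c)+\frac{12KG^2}{\lambda B}.$$
Together with (11), this proves (10). ∎

*Remark.* When $H=I$, one can instead write
$$v-g=\hat{\mathbb E}[(\delta_\theta-\delta_{\theta_w^*})\psi]+(\hat{\mathbb E}-\mathbb E_{\nu_w})[\delta_{\theta_w^*}\psi]+\mathbb E_{\nu_w}[D\psi].$$
The three terms have mean squares at most $4e_t$, $4KG_0^2/B$ and $4\zeta_c$. So for AC, (6) holds with $G_0$ in place of $G$.

## E Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The vector $p=F(w)^\dagger\nabla J(w)$ solves the least-squares problem in the definition of $\zeta_a$, and $\|p\|\le\|\nabla J(w)\|/\mu$. By (2), Cauchy–Schwarz and a change of measure,
$$J(\pi^*)-J(w)=\mathbb E_{\nu_{\pi^*}}[A_w-\psi_w^\top p]+\mathbb E_{\nu_{\pi^*}}[\psi_w^\top p]\le\sqrt{\Big\|\frac{d\nu_{\pi^*}}{d\nu_w}\Big\|_\infty\zeta_a}+\frac{\|\nabla J(w)\|}\mu.\tag{13}$$

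Take $w=w_{\hat T}$. Jensen's inequality and Theorem 2 give the first inequality in (7). The second is the arithmetic-geometric mean inequality, and substituting (6) gives (8).

For the sample count, take $T=\Theta(\lambda^{-3}(1-\gamma)^{-1}\epsilon^{-1})$ and $B=\Theta(\lambda^{-2}\epsilon^{-1})$, and use Theorem 1 to make $e_t\le\lambda\epsilon/24$. ∎

*Proof of Corollary 1.* Put $X_t=J(\pi^*)-\mathbb EJ(w_t)-\sqrt{C_*\zeta_a}$, $k=\alpha\mu^2/4$ and $y=\sqrt\eta/\mu$. By (10), (13) and Jensen's inequality,
$$X_{t+1}\le X_t-k\big((X_t)_+^2-y^2\big).$$

Let $Z_t=(X_t-y-ky^2)_+$. If $X_t\le y$, then $Z_{t+1}=0$. Otherwise $X_t^2-y^2\ge Z_t^2$, so $Z_{t+1}\le(Z_t-kZ_t^2)_+$. In both cases $Z_{t+1}\le Z_t/(1+kZ_t)$. Hence $Z_T\le1/(kT)$, which is the claimed bound.

For the count, take $T=\Theta((1-\gamma)^{-1}\epsilon^{-1})$, $B=\Theta(\epsilon^{-2})$ and $e_t=\mathcal O(\epsilon^2)$. ∎

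## F Justification of the Corrections

Nothing in this appendix is used in the proofs above. In all examples $\gamma=1/2$, $\xi$ is uniform, actions lie in $\{0,1\}$, and $\sigma(w)=1/(1+e^{-w})$. The assumptions of Section 2.3 hold, after rescaling $w$ if necessary.

**Correction 1.** Let the states be $\{0,1\}$, with $s'=a$ and $r=s-\gamma^2a$. Use tabular features and $\pi_w(1|s)=p(w)=(1+\sigma(w))/4$. Then $\zeta_c=0$, $V_w(1)-V_w(0)=1$ and $J'(w)=\gamma(1-\gamma)p'(w)>0$.

If the exact TD error is evaluated after the reset, its mean given $(s,a)$ is
$$s-\gamma^2a+\gamma^2V_w(a)+\gamma(1-\gamma)\mathbb E_\xi[V_w]-V_w(s).$$
This does not depend on $a$, so the mean update is zero. For fixed $T$, Lemma 1 and Theorem 1 show that $w_{\hat T}\to w_0$ in probability as $B,M,T_c\to\infty$. The printed AC bound would then give $J'(w_0)^2=\mathcal O(1/T)$ for every $T$, which is false.

In this example, $\zeta_a=0$ and every $\pi_w$ has gap at least $1/8$. It therefore also shows that the condition $\mu>0$ cannot simply be dropped.

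**Ensuring $\mu>0$.** In the next two examples, attach to each action an independent label $j\in\{0,1,2\}$ that affects neither rewards nor transitions. Draw it with probability $(1+\omega\cos(w+2\pi j/3))/3$, where $0<\omega\le1/2$.

The score of the label has mean zero and variance in $[\omega^2/3,\omega^2]$. Thus $\mu\ge\omega^2/3$, while the mean squared residual of a fit $b\psi_w$ grows by at most $b^2\omega^2$. We let $\pi^*$ draw labels as $\pi_{w_0}$ does, which leaves $C_0$ unchanged.

**Correction 2.** Take three states $x,y,z$.

- At $x$ the reward is $0$. Action 1 leads to $y$ and action 0 leads to $z$.
- At $y$ the reward is $a$, and at $z$ it is $1/2$. From both, the next state is uniform.

Use tabular features, so that $\zeta_c=0$. Let the policy be uniform at $z$, with $\pi_w(1|y)=q=\sigma(w)$ and $\pi_w(1|x)=p=\sigma(\ell(w))$, where $N\ge1$ and
$$\ell(0)=-N,\qquad\ell'(w)=\tfrac12\min\{\sigma(w)-\tfrac12,\,0\}.$$

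The advantages are $a-q$ at $y$, $\frac12(q-\frac12)(a-p)$ at $x$, and $0$ at $z$. They equal the unlabeled score except at $x$ when $w>0$, and there $p\le e^{-N}$. With $\omega=e^{-N}$, this gives $\zeta_a\le2e^{-N}$.

Every state has visitation probability at least $1/6$. At $w_0=-N/2$ we have $-7N/8-1\le\ell(w_0)\le0$, so $C_0=\mathcal O(e^{7N/8})$. Hence $C_0\zeta_a\to0$ as $N\to\infty$.

On the other hand, $\min\{p,q\}\le1/2$ for every $w$, so (2) gives
$$J(\pi^*)-J(w)=\nu_w(y,0)+\tfrac14\nu_w(x,0)\ge\tfrac1{48}.$$
Choose $N$ large, then $\lambda$ small, then $T,B,M,T_c$ large. The printed NAC bound falls below $1/48$, a contradiction.

**Correction 3.** Let the states be $\{0,1\}$, with $s'=a$ and $r=\varrho s$ for $0<\varrho\le1$. Take $\phi\equiv1$, $\pi_w(1|s)=\sigma(w)$, $w_0=0$ and $\omega=1/100$. Then
$$V_w(s)-\theta_w^*=\varrho(s-\sigma(w)),\qquad A_w=\tfrac\varrho2(a-\sigma(w)).$$
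Thus $\zeta_c\le\varrho^2$, $\zeta_a\le\varrho^2\omega^2/4$ and $C_0\le4$.

The TD error does not depend on the action, so the mean update is zero. For fixed $T$ and $\lambda$, the expected gap tends to its initial value $\varrho/4$ as $B\to\infty$. The printed actor term $\sqrt{(1-\gamma)^{-3}C_0\zeta_a}$ is at most $0.03\varrho$. The remaining error therefore exceeds $\varrho/5\ge\sqrt{\zeta_c}/5$. This is not $\mathcal O(\zeta_c)$ as $\varrho\to0$, although all other problem constants can be held fixed.
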